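\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newcommand{\capacity}{\textsf{Capacity}}
\newcommand{\wcapacity}{\textsf{WCapacity}}
\newcommand{\scheduling}{\textsf{Scheduling}}

\begin{document}
\title{The Price of Power Menus in Wireless Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the power of a wireless link is dictated by its length, schedules in the physical (SINR) model can be a factor $\Theta(\log\log\Delta)$ longer than with free power control, where $\Delta$ is the largest ratio of link lengths. We ask how this price falls when the length only determines a \emph{menu} of $K$ powers, from which the scheduler picks one. We answer the question up to constant factors for all $K$. In Euclidean space of dimension below the path-loss exponent, with no cap on power, the price of the best menu for both scheduling and weighted capacity is
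\[
\Theta(\rho\log\rho),\qquad\text{where}\quad \rho=2+\frac{\log\log\Delta}{\log (K\log\log\Delta)} .
\]
Thus $(\log\log\Delta)^{O(1)}$ powers per length are asymptotically no better than one, while $(\log\Delta)^{\Omega(1)}$ powers are necessary and sufficient for a constant price. The upper bound is constructive and holds in all fading metrics. The lower bound holds on the line, even for menus tailored to the instance.
\end{abstract}

\section{Introduction}

Power control in the SINR model has mostly been analyzed at two extremes. With an \emph{oblivious} scheme, each sender computes its power from the length of its own link and needs no information about the others. With \emph{free} power control, a scheduler that sees the whole network hands each sender an arbitrary number. Halld\'orsson and Tonoyan~\cite{price} determined the gap between the two: in fading metrics, the price of oblivious power is $\Theta(\log\log\Delta)$, where $\Delta$ bounds the ratio of link lengths.

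It is natural to ask how much non-local information is behind this gap. Suppose that the scheduler, which must tell each link its slot anyway, may add a few bits that correct the link's power. What does each bit buy?

\mypara{Problem formulations}
A set of links is \emph{feasible} if some power assignment lets all of them transmit successfully at once. {\scheduling} asks for a partition of the given links into few feasible sets. {\wcapacity} asks for a feasible subset of large total weight, and {\capacity} is its unweighted case.

A \emph{$K$-menu} $M$ assigns to each length $l$ a set $M(l)$ of at most $K$ powers. A set of links is \emph{$M$-feasible} if it is feasible under an assignment that gives each link of length $l$ a power from $M(l)$. Oblivious schemes are the $1$-menus, and $b$ bits of correction correspond to $K=2^b$.

The \emph{price} of $M$ is the worst factor by which the optimum deteriorates when feasible sets are replaced by $M$-feasible ones, over all instances with length ratio at most $\Delta$. The \emph{price of $K$-menus} is the least price of a $K$-menu. The menu may depend on $\Delta$ and on the constants of the model, but not on the instance.

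\mypara{Related Work}
Moscibroda and Wattenhofer~\cite{mw} showed that uniform and linear power can lose a factor $\Omega(\log\Delta)$. Fangh\"anel et al.~\cite{fkrv} showed that every oblivious scheme loses a factor linear in the number of links on some instance. Halld\'orsson~\cite{talg} proved an $\Omega(\log\log\Delta)$ bound for all schemes satisfying a regularity condition. Matching upper bounds were obtained for {\capacity} in~\cite{hhmw}, and for {\scheduling} and {\wcapacity} in fading metrics in~\cite{price}; see also the later extensions in~\cite{sketches}. With free power control, {\capacity} has a constant-factor approximation, due to Kesselheim~\cite{kess}. The best published ratio in terms of $\Delta$ that we know of for the other two problems is $O(\log^*\Delta)$~\cite{graphs}.

\mypara{Further Related Work}
Avin, Lotker and Pignolet~\cite{alp} compared uniform power with power control of bounded range. Rounding powers to powers of two costs only a constant factor, as used by Even, Matsri and Medina~\cite{emm}. Combined with Kesselheim's assignment, this gives a constant price for some $K=O(\log\Delta)$ (see Lemma~\ref{L:sparse}). Discrete power levels have also been studied in random networks~\cite{lrc}. We are not aware of earlier work on the worst-case price between $K=1$ and $K=\Theta(\log\Delta)$.

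\mypara{Our Results}
Throughout, $\Delta\ge16$, $K\ge 1$, logarithms are binary, and
\[
T=\log\log\Delta,\qquad \rho=2+\frac{T}{\log(KT)} .
\]
Powers are not capped, and hidden constants depend only on the constants of the model. We show that the price of $K$-menus for {\scheduling} and {\wcapacity} is $O(\rho\log\rho)$ in every fading metric (Thm.~\ref{T:upper}) and $\Omega(\rho\log\rho)$ on the line (Thm.~\ref{T:lower}). The resulting trade-off has three regimes.
\begin{itemize}
\item For $K=T^{O(1)}$ the price remains $\Theta(T)$. The first $O(\log\log\log\Delta)$ bits gain only a constant factor.
\item With $b$ bits, where $\log T\le b\le T/2$, the price is $\Theta\big(\frac Tb\log\frac Tb\big)$.
\item For $K=(\log\Delta)^\epsilon$, with $0<\epsilon\le1/2$ and $\Delta$ large enough, the price is $\Theta(\frac1\epsilon\log\frac1\epsilon)$. For $K=(\log\Delta)^{o(1)}$ it is unbounded.
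\end{itemize}
The menus that attain these bounds consist of one oblivious scheme and a fixed list of $K$ multipliers. The lower bound holds even if a new menu is designed for each slot, with full knowledge of the instance. In particular, it applies to randomly chosen menus.

In fading metrics we also obtain $O(\rho\log\rho+\log^*\Delta)$-approximation algorithms for both problems that use a $K$-menu and are compared to the optimum with free power control (Thm.~\ref{T:alg}). So the ratio $O(\log^*\Delta)$ of~\cite{graphs} is attainable with $(\log\Delta)^{o(1)}$ powers per length.

\mypara{Roadmap}
Sec.~\ref{S:model} fixes the model and collects known tools. We construct the menus in Sec.~\ref{S:upper} and prove that they are optimal in Sec.~\ref{S:lower}. Sec.~\ref{S:alg} derives the approximation algorithms.

\section{Model and Definitions}\label{S:model}

\mypara{Communication Links}
A link $i$ consists of two \emph{nodes} in a metric space, a sender $s_i$ and a receiver $r_i$. We write $d_{ij}=d(s_i,r_j)$ and $l_i=d_{ii}$, and let $d(i,j)$ be the least distance from a node of $i$ to a node of $j$. Links are numbered so that $l_1\ge l_2\ge\cdots$, and $\Delta(S)$ is the largest ratio of two lengths in a set $S$. A set is \emph{$1$-independent} if $d(i,j)>l_j$ for all its links $i<j$.

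\mypara{Affectance and Feasibility}
The path-loss exponent $\alpha>1$ and the SINR threshold $\beta>1$ are constants. Under a power assignment $P$, the \emph{affectance} of link $i$ by link $j\neq i$ is
\[
a_P(j,i)=\frac{P(j)}{P(i)}\Big(\frac{l_i}{d_{ji}}\Big)^{\alpha},\qquad\text{and}\qquad a_P(S,i)=\sum_{j\in S\setminus\{i\}}a_P(j,i).
\]
A set $S$ is \emph{$P$-feasible} if $a_P(S,i)\le1/\beta$ for all $i\in S$.

\begin{fact}[Signal strengthening~\cite{apx}; see also {\cite[Thm.~1]{price}}]\label{F:strength}
For every constant $\beta'$, a $P$-feasible set can be efficiently partitioned into $O(1)$ sets $S$ with $a_P(S,i)\le 1/\beta'$ for all $i\in S$.
\end{fact}

We omit ambient noise. It can only strengthen the restrictions used in the lower bound, and a set with affectances at most $1/(2\beta)$ tolerates any given noise once all powers are multiplied by a common factor. ``Efficiently'' means with a number of real operations polynomial in the number of links and $\log\Delta$.

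\mypara{Fading Metrics}
A set of points is \emph{$r$-separated} if its mutual distances are at least $r$. The metric is \emph{fading} if there are constants $C_0\ge1$ and $0<m<\alpha$ such that, for $0<r\le R$, an $r$-separated subset of a closed ball of radius $R$ has at most $C_0(R/r)^m$ points. An example is $\mathbb R^m$ with $m<\alpha$. All metrics below are fading. Summing over annuli of doubling radii shows that, if $Y$ is $r$-separated and at distance at least $R\ge r$ from a point $z$, then
\begin{equation}\label{E:annuli}
\sum_{y\in Y}d(y,z)^{-\alpha}=O(r^{-m}R^{m-\alpha}).
\end{equation}

\mypara{Power Schemes}
The oblivious scheme $P_\tau$ is given by $P_\tau(i)=l_i^{\tau\alpha}$. For small $K$ we rely on the main result of~\cite{price}.

\begin{fact}[\cite{price}]\label{F:oblivious}
There is a constant $\tau\in(0,1)$ such that every feasible set $S$ with $\Delta(S)\le\Delta$ can be efficiently partitioned into $O(\log\log\Delta)$ $P_\tau$-feasible sets. Moreover, {\scheduling} and {\wcapacity} have $O(\log\log\Delta)$-approximations that use $P_\tau$.
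\end{fact}

\mypara{Sparse Sets}
A set $S$ is \emph{$\varepsilon$-sparse} if $\sum_{j\in S,\,j>i}(l_j/d(i,j))^\alpha\le\varepsilon$ for all $i\in S$. This property passes to subsets, and it implies $d(i,j)\ge\varepsilon^{-1/\alpha}l_j$ for $i<j$. Up to constants, it is sufficient~\cite{kess} and necessary~\cite{graphs} for feasibility. We include proofs, since we also need a bound on the range of Kesselheim's powers.

\begin{lemma}\label{L:sparse}
There is a constant $\varepsilon_0\in(0,1)$ for which the following can be computed efficiently.
\begin{itemize}
\item[(a)] For an $\varepsilon_0$-sparse set $S$, an assignment $Q$ with $1\le Q(i)\le2\Delta(S)^\alpha$ and $a_Q(S,i)\le1/(8\beta)$ for all $i\in S$.
\item[(b)] For a feasible set, a partition into $O(1)$ sets that are $\varepsilon_0$-sparse, and hence $1$-independent.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\mu=16\beta$ and $Q(j)=\mu l_j^\alpha\big(1+\sum_{k<j}Q(k)/d_{kj}^\alpha\big)$. By (\ref{E:annuli}) with $r=R=\varepsilon_0^{-1/\alpha}l_j$, we have $\sum_{k<j}(l_j/d_{kj})^\alpha=O(\varepsilon_0)\le1/(2\mu)$ for small $\varepsilon_0$. Induction gives $\mu l_j^\alpha\le Q(j)\le2\mu l_1^\alpha$, which is the claimed range after rescaling.

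Fix $i$. Let $\sigma=Q(i)/l_i^\alpha$, $I=\sum_{k<i}Q(k)/d_{ki}^\alpha$ and $I'=\sum_{j>i}Q(j)/d_{ji}^\alpha$, so that $1+I=\sigma/\mu$. For $j>\max(i,k)$ we have $d_{ki}\le d_{kj}+l_j+d_{ji}\le3\max(d_{kj},d_{ji})$. Hence
\[
\sum_{j>\max(i,k)}\frac{l_j^\alpha}{d_{kj}^\alpha d_{ji}^\alpha}
\le\frac{3^\alpha}{d_{ki}^\alpha}\sum_{j>\max(i,k)}\Big(\frac{l_j^\alpha}{d_{kj}^\alpha}+\frac{l_j^\alpha}{d_{ji}^\alpha}\Big)
\le\frac{2\cdot3^\alpha\varepsilon_0}{d_{ki}^\alpha}.
\]
Expanding each $Q(j)$ in $I'$ now gives $I'\le\mu\varepsilon_0+2\cdot3^\alpha\mu\varepsilon_0(I+\sigma+I')$. For small $\varepsilon_0$ this implies $I'\le\sigma/\mu$, so $a_Q(S,i)=(I+I')/\sigma\le2/\mu$.

(b) Choose a large constant $\gamma\ge 1$, then a sufficiently large $\beta'$, and consider one of the sets given by Fact~\ref{F:strength}. Let $i<j$ and $\delta=d(i,j)$. One of $d_{ij},d_{ji}$ is at most $\delta+l_j$, and both are at most $\delta+2l_i$. Thus
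\[
\Big(\frac{l_il_j}{(\delta+l_j)(\delta+2l_i)}\Big)^\alpha\le a_P(i,j)\,a_P(j,i)\le \frac{a_P(j,i)}{\beta'}\le\frac1{\beta'^2}.
\]
For large $\beta'$ this forces $\delta>\gamma l_j$. Now fix $i$. If $\delta\le l_i$, the left side is at least $(l_j/(6\delta))^\alpha$, so such links $j$ contribute at most $6^\alpha/\beta'^2$ to the sparsity sum. Group the remaining links by the nearer node of $i$ and by the integer $t\ge0$ with $l_j\in(\ell/2,\ell]$, where $\ell=2^{-t}l_i$. By (\ref{E:annuli}) with $r=\gamma\ell/2$ and $R=\max(r,l_i)$, each group contributes $O(\gamma^{-m}2^{-t(\alpha-m)})$. The total is at most $\varepsilon_0$ for large $\gamma$ and $\beta'$.
\end{proof}

\section{Menus Based on Binary Counters}\label{S:upper}

In this section we split any feasible set into $O(\rho\log\rho)$ sets that are feasible with a fixed $K$-menu.

The idea is as follows. A long link forces short links close to its sender to transmit at roughly its own power. It forces short links close to its receiver to be received at roughly its own signal strength. So the deviation from $P_\tau$ builds up as we zoom in on either node. We color the links with $\chi$ colors and record the deviation of each color in two counters. Away from the nodes of a color, its counters may be decreased slowly, and we use this freedom to clear their binary digits, lowest first. As a result, all counters together contain only $O(T)$ ones. Each link can then take a color whose counters contain $O(T/\chi)$ ones, and there are only $\chi^{O(T/\chi)}$ such values.

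\mypara{Smoothing}
The counters depend on location, and nearby links must see nearly the same values. Let $X$ be a finite set of points and let $B(z,R)=\{y\in X:d(y,z)\le R\}$. The \emph{oscillation} of a finite family $(u^g)_g$ of functions $X\to\mathbb Z_{\ge0}$ on a set $B$ is $\sum_g(\max_Bu^g-\min_Bu^g)$. The next lemma reduces any bounded oscillation to the fixed constant $\theta=\lceil 4^mC_0\rceil$, at a smaller scale. It uses balls with staggered radii, a standard device in the decomposition of metric spaces.

\begin{lemma}\label{L:smooth}
Let $A\ge1$ be an integer and $r\le R/(20A)$. Suppose that $(\tilde u^g)$ has oscillation at most $A$ on $B(z,R)$ for every $z\in X$. Then there is a family $(u^g)$ such that, for every $z\in X$,
\begin{itemize}
\item[(i)] the values of $u^g$ on $B(z,r)$ lie between the minimum and maximum of $\tilde u^g$ on $B(z,R)$;
\item[(ii)] the oscillation of $(u^g)$ on $B(z,r)$ is at most $\theta$.
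\end{itemize}
\end{lemma}

\begin{proof}
Let $Y$ be a maximal $(R/8)$-separated subset of $X$. For an integer $v\ge1$, let $E_{g,v}=\{x:\tilde u^g(x)\ge v\}$. Call $(g,v)$ \emph{mixed} at $y\in Y$ if $B(y,R)$ meets both $E_{g,v}$ and its complement. At most $A$ pairs are mixed at $y$. We can therefore choose radii $\sigma(y,g,v)\in[R/8,R/4]$ so that, for each $y$, the radii of distinct pairs mixed at $y$ differ by at least $R/(8A)>2r$. Set
\[
E'_{g,v}=\bigcup_{y\in Y\cap E_{g,v}}B(y,\sigma(y,g,v)),\qquad u^g(x)=|\{v\ge1:x\in E'_{g,v}\}|.
\]

Fix $z$ and let $Y_z=Y\cap B(z,R/2)$, so $|Y_z|\le\theta$. Only the balls centered in $Y_z$ can meet $B(z,r)$, and they cover it whatever the radii. Hence $E'_{g,v}$ contains $B(z,r)$ if $Y_z\subseteq E_{g,v}$, and misses it if $Y_z\cap E_{g,v}=\emptyset$. This proves (i).

Suppose that $B(z,r)$ meets both $E'_{g,v}$ and its complement. Then $Y_z$ meets both $E_{g,v}$ and its complement, so $(g,v)$ is mixed at every $y\in Y_z$. Also, for some $y\in Y_z$, the ball $B(y,\sigma(y,g,v))$ contains one point of $B(z,r)$ and misses another, so $|\sigma(y,g,v)-d(y,z)|\le r$. Each $y$ plays this role for at most one pair. Thus there are at most $\theta$ such pairs, which proves (ii).
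\end{proof}

\mypara{Parameters and Levels}
Fix $\tau\in(m/\alpha,1)$. Choose $\eta>0$ and an integer $p\ge\theta$ with
\begin{equation}\label{E:tau}
\alpha(\tau-1/p)\ge m+2\eta,\qquad\alpha(1-\tau-1/p)\ge\eta .
\end{equation}
The other parameters are chosen in the order of Table~\ref{Tab:par}. In particular, the constant $C_1$ is large enough that $\Lambda\ge20A$ and $\Lambda^\eta\ge2C_0H$. Note that $\log\Lambda=O(T)$ and $b=O(T)$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\textit{Symbol}&\textit{Value}&\textit{Role}\\\hline
$p$& constant from (\ref{E:tau}) & increment of a counter\\
$q$&$p+\theta+2$& number of counters selected for a decrement\\
$A$&$\theta+2q(p+1)$& oscillation before smoothing\\
$D$&$\lceil19\alpha/\eta\rceil+3$& number of steps that a link looks back\\\hline
$H$&$\lceil\log\Delta\rceil$& bound on the levels\\
$\Lambda$&$C_1H^{1/\eta}$, with $C_1$ a large constant& ratio of consecutive scales\\
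$b$&$\lceil\log(pH+1)\rceil$& number of binary digits of a counter\\
$\chi$& any integer $\ge8q(D+1)$& number of colors
\end{tabular}
\caption{Parameters of the construction. The first four are constants.}\label{Tab:par}
\end{table}

Let $S$ be a $1$-independent set, scaled so that its lengths lie in $[1/\Delta,1]$. For an integer $k$ put $R_k=\Lambda^{-k}$. The \emph{level} of link $i$ is the integer $k_i\in[0,H]$ with $R_{k_i+1}<l_i\le R_{k_i}$. After splitting $S$ into $D+3$ parts, which are treated separately, we assume that \emph{all levels are congruent modulo $D+3$}. Let $X$ be the set of nodes of $S$, and let $B_k(z)=B(z,R_k)$.

The construction proceeds in steps indexed by $k$. The nodes of link $i$ are \emph{active} in all steps $k\ge k_i+3$. By $1$-independence,
\begin{equation}\label{E:active}
\text{distinct nodes that are active in step $k$ are more than $R_{k-2}\ge 8R_{k-1}$ apart.}
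\end{equation}

\mypara{The Counters}
Each color $c$ has two \emph{counters}, $c^+$ and $c^-$. If a link has color $c$, then so do its nodes; its sender \emph{owns} $c^+$ and its receiver owns $c^-$. At the start of step $k$, counter $g$ has a value $u_k^g(z)\in\mathbb Z_{\ge0}$ at each $z\in X$. For $k\le0$ all values are zero. Step $k$ does the following at each $z\in X$.
\begin{enumerate}
\item If an active node lies within distance $3R_k$ of $z$, both counters of its color are \emph{frozen} at $z$. If it lies within distance $R_k$, the counter that it owns is also \emph{pushed} at $z$.
\item Rank the counters with $u_k^g(z)>0$ by their number of trailing binary zeros, fewest first, breaking ties by a fixed order of the counters. The first $q$ of them (all, if there are fewer) are \emph{selected} at $z$.
\item Let $\tilde u_k^g(z)$ be $u_k^g(z)+p$ if $g$ is pushed, $u_k^g(z)-1$ if $g$ is selected and not frozen, and $u_k^g(z)$ otherwise.
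\end{enumerate}
Finally, $(u^g_{k+1})$ is obtained from $(\tilde u^g_k)$ by Lemma~\ref{L:smooth}, with $R=R_k$ and $r=R_{k+1}$. Step $k$ uses only the colors of links of level at most $k-3$, and steps $k<0$ change nothing.

We must check that the lemma applies. Assume inductively that $(u_k^g)$ has oscillation at most $\theta$ on every $B_k(z)$. Call $g$ \emph{steady} at $(z,k)$ if $u_k^g$ is constant on $B_k(z)$ and $g$ is frozen nowhere in this ball in step $k$. Call it \emph{idle} if, in addition, it is selected nowhere in the ball. By (\ref{E:active}), at most two counters are frozen somewhere in the ball, and at most one is pushed. So at most $\theta+2$ counters are not steady. The steady counters are ranked in the same relative order throughout the ball, so at most $q$ of them are selected somewhere in it. Therefore
\begin{equation}\label{E:idle}
\text{at most $q+\theta+2\le2q$ counters are not idle at $(z,k)$.}
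\end{equation}
Since $\tilde u_k^g-u_k^g\in[-1,p]$, the oscillation of $(\tilde u_k^g)$ on $B_k(z)$ is at most $A$. The lemma applies, and its part (ii) continues the induction.

Let $J_k^g(z)$ be the interval from the minimum to the maximum of $u_k^g$ on $B_k(z)$. By part (i) of the lemma,
\begin{equation}\label{E:hull}
J_{k+1}^g(z)\subseteq\Big[\min_{B_k(z)}\tilde u_k^g,\ \max_{B_k(z)}\tilde u_k^g\Big].
\end{equation}
In particular, for $k\le H$ all values are at most $pH$ and so have $b$ binary digits. The next lemma shows that few of these digits are ones, however many colors there are and however they are assigned.

\begin{lemma}\label{L:digits}
For all $z\in X$ and $k\le H$, the binary expansions of the $2\chi$ numbers $u_k^g(z)$ contain at most $6qb$ ones in total.
\end{lemma}

\begin{proof}
Fix $z$ and $t\ge1$, and let
\[
W_k=\sum_g\max\{x\bmod2^t: x\in J_k^g(z)\cap\mathbb Z\}.
\]
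We show by induction that $W_k\le3q2^t$. This implies that at most $6q$ of the numbers $u_k^g(z)$ have a one in the position of value $2^{t-1}$, and the lemma follows. We have $W_k=0$ for $k\le0$. Call an integer \emph{round} if $2^t$ divides it.

Suppose first that fewer than $q$ steady counters at $(z,k)$ have non-round values. An idle counter with a round value contributes $0$ to $W_{k+1}$. By (\ref{E:idle}), there are at most $3q$ other counters, so $W_{k+1}\le3q2^t$.

Suppose now that at least $q$ steady counters have non-round values. Then, at each point of $B_k(z)$, exactly $q$ counters are selected, and all of them have non-round values there. So every decrement in the ball lowers a residue modulo $2^t$ by one. By (\ref{E:hull}), no term of $W_k$ increases, except that the term of the pushed counter, if any, may increase by at most $p$. At each point, at least $q-\theta-2=p$ of the selected counters are steady. Hence the first $p$ steady counters in the ranking are decremented throughout the ball, and their terms drop by one each. Thus $W_{k+1}\le W_k$.
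\end{proof}

\mypara{Colors and Powers}
A color $c$ is \emph{available} for link $j$ if
\begin{itemize}
\item[(C1)] $c^+$ and $c^-$ are idle at $(s_j,k)$ for all $k\in[k_j-D,k_j]$, and
\item[(C2)] $u_{k_j}^{c^+}(s_j)$ and $u_{k_j}^{c^-}(s_j)$ together have at most $\nu=24qb/\chi$ ones.
\end{itemize}
Availability depends only on the colors of links of smaller level. By (\ref{E:idle}), condition (C1) excludes at most $2q(D+1)\le\chi/4$ colors. By Lemma~\ref{L:digits}, condition (C2) excludes at most $\chi/4$. So, when the links are colored in order, \emph{at least $\chi/2$ colors are available for each link}.

Call a coloring \emph{good} if every link gets an available color and the links of each color and level form an $\varepsilon_0$-sparse set. Fix a good coloring and a color $c$. Applying Lemma~\ref{L:sparse}(a) to each level of this color gives powers $1\le Q(j)\le2\Lambda^\alpha$. For links $j$ of color $c$, define
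\begin{equation}\label{E:power}
P(j)=Q(j)\,\Lambda^{\alpha(h_{k_j}(s_j)-\tau k_j)},\qquad\text{where}\quad h_k(z)=\frac{\tau u_k^{c^+}(z)-(1-\tau)u_k^{c^-}(z)}p .
\end{equation}

\mypara{Feasibility}
Call step $k$ \emph{free} for $z$ if no node of color $c$ that is active in step $k$ lies within distance $2R_k$ of $z$. Let $\phi(z;k,k')$ be the number of steps in $[k,k')$ that are free for $z$; it is $0$ if $k\ge k'$. The next two lemmas show that free steps reduce affectance, and that they do so faster than the number of interfering links can grow.

\begin{lemma}\label{L:pair}
Let $i\ne j$ have color $c$, and let $k$ satisfy $R_{k+1}<d_{ji}\le R_k$. Put $\phi_j=\phi(s_j;k,k_j)$ and $\phi_i=\phi(r_i;k,k_i)$. Then
\[
a_P(j,i)\le2\Lambda^{17\alpha}\cdot\Lambda^{-(m+\eta)\phi_j}\cdot\Lambda^{-\eta(\phi_i+\phi_j)}.
\]
\end{lemma}

\begin{proof}
The interval $I_t(z)=\big(\tau J_t^{c^+}(z)-(1-\tau)J_t^{c^-}(z)\big)/p$ has length at most $\theta/p\le1$ and contains all values of $h_t$ on $B_t(z)$. By (\ref{E:hull}), it evolves as follows.
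\begin{itemize}
\item If step $t$ is free for $z$, neither counter of $c$ is pushed in $B_t(z)$. Hence $I_{t+1}(z)\subseteq I_t(z)+[-1/p,1/p]$.
\item Otherwise both are frozen throughout $B_t(z)$. Hence $I_{t+1}(z)\subseteq I_t(z)+[-(1-\tau),\tau]$.
\item If $z$ is itself an active node of color $c$, its counter is pushed throughout $B_t(z)$. Hence $I_{t+1}(z)\subseteq I_t(z)+\tau$ for a sender, and $I_{t+1}(z)\subseteq I_t(z)-(1-\tau)$ for a receiver.
\end{itemize}
We claim that
\begin{align*}
h_{k_j}(s_j)-h_k(s_j)-\tau(k_j-k)&\le7-(\tau-1/p)\phi_j,\\
h_k(r_i)-h_{k_i}(r_i)-(1-\tau)(k_i-k)&\le7-(1-\tau-1/p)\phi_i,\\
h_k(s_j)-h_k(r_i)&\le1 .
\end{align*}
For the first inequality with $k<k_j$, chain the first two inclusions over the steps in $[k,k_j)$; the length of the initial interval adds at most $1$. For $k\ge k_j$, the third inclusion applies to $s_j$ in all steps of $[k_j,k)$ except at most three, and in those the shift is at least $-1\ge\tau-2$. So $h_k(s_j)-h_{k_j}(s_j)\ge\tau(k-k_j)-7$. The second inequality is symmetric. The third holds because $s_j\in B_k(r_i)$.

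By (C1), $h_{k_i}(r_i)=h_{k_i}(s_i)$. The three left sides therefore add up to
\[
E=(h_{k_j}(s_j)-\tau k_j)-(h_{k_i}(s_i)-\tau k_i)+k-k_i .
\]
As $Q(j)/Q(i)\le2\Lambda^\alpha$ and $l_i/d_{ji}\le\Lambda^{k+1-k_i}$, we get $a_P(j,i)\le2\Lambda^{\alpha(E+2)}$. Now apply the three inequalities and (\ref{E:tau}).
\end{proof}

\begin{lemma}\label{L:pack}
For all $z\in X$ and all integers $k$ and $k'\in[0,H]$,
\[
\sum_{j:\ k_j=k',\ d(s_j,z)\le2R_{k-1}}\Lambda^{-(m+\eta)\phi(s_j;k,k')}\le2C_0(2\Lambda^2)^m .
\]
\end{lemma}

\begin{proof}
Fix $k'$, and let $\Phi(k)$ be the maximum of the sum over $z\in X$. The senders of level $k'$ are $R_{k'+1}$-separated, so $\Phi(k)\le C_0(2\Lambda^2)^m$ for $k\ge k'$.

Let $k<k'$. If step $k$ is not free for a sender in the sum, then this sender is within $2R_k$ of an active node in $B(z,4R_{k-1})$. By (\ref{E:active}) there is at most one such node, so these senders contribute at most $\Phi(k+1)$. The others are covered by at most $C_0\Lambda^m$ balls of radius $2R_k$ centered in $X$, and each has one additional free step. Hence
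\[
\Phi(k)\le(1+C_0\Lambda^{-\eta})\Phi(k+1)\le\Big(1+\frac1{2H}\Big)\Phi(k+1).
\]
For $k<0$ there are no active nodes, so the first contribution vanishes and $\Phi(k)\le\Phi(k+1)$. Finally, $(1+1/(2H))^H\le2$.
\end{proof}

\begin{lemma}\label{L:feasible}
In a good coloring, every color class $S_c$ satisfies $a_P(S_c,i)\le1/(4\beta)$ for all $i\in S_c$.
\end{lemma}

\begin{proof}
Fix $i$. For $j\in S_c\setminus\{i\}$, define $k$ as in Lemma~\ref{L:pair} and let $k^*=\max(k_i,k_j)$. By $1$-independence, $k\le H$. Call $j$ \emph{close} if $k>k^*-D$, and \emph{remote} otherwise.

Let $j$ be close, and suppose that $k_i\ne k_j$. The longer of the two links has level at most $k^*-D-3$, so its nodes are active in step $k^*-D$. Since $d_{ji}\le R_{k^*-D}$, the counters of $c$ are frozen in this step at a node of the shorter link. This contradicts (C1) for the shorter link. Hence $k_i=k_j=k^*$. The point $r_i$ lies in both $B_{k^*-D}(s_i)$ and $B_{k^*-D}(s_j)$, so (C1) and (\ref{E:hull}) give
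\[
h_{k^*}(s_i)=h_{k^*-D}(r_i)=h_{k^*}(s_j).
\]
Thus $a_P(j,i)=a_Q(j,i)$, and the close links contribute at most $1/(8\beta)$ in total.

Let $j$ be remote. By (C1), the steps in $[k^*-D,k^*)$ are free for both nodes of whichever link has level $k^*$. So $\phi_i+\phi_j\ge D$. Also $\phi_i\ge-k$, since negative steps are free. Group the remote links by $k$ and $k_j$. By Lemmas~\ref{L:pair} and~\ref{L:pack}, they contribute at most
\[
(H+1)\sum_{k\le H}O\big(\Lambda^{17\alpha+2m-\eta\max(D,-k)}\big)=O\big(H^2\Lambda^{19\alpha-\eta D}\big)=O(\Lambda^{-\eta}).
\]
Here we used $\Lambda^\eta\ge 2H$ and the choice of $D$. The hidden constant does not depend on $C_1$, so this is at most $1/(8\beta)$ for large $C_1$.
\end{proof}

\mypara{Assembling the Menu}
It remains to round the powers (\ref{E:power}) and count the possible results.

\begin{lemma}\label{L:menu}
There are constants $C$ and $K_0$ with the following property. If $K\ge\max(T^2,K_0)$ and $\chi\ge C\rho\log\rho$, then there is a set $F$ of at most $K$ multipliers, depending only on $\Delta$ and $\chi$, such that every class of every good coloring is $M$-feasible for $M(l)=\{f l^{\tau\alpha}:f\in F\}$.
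\end{lemma}

\begin{proof}
Write $P(j)=l_j^{\tau\alpha}\cdot\Lambda^{\alpha h_{k_j}(s_j)}\cdot y_j$, where $y_j=Q(j)(R_{k_j}/l_j)^{\tau\alpha}\in[1,2\Lambda^{2\alpha}]$. Round $y_j$ up to a power of two. This at most doubles affectances, so the classes remain feasible by Lemma~\ref{L:feasible}. Undoing the initial scaling of the metric multiplies all $l_j^{\tau\alpha}$ by a common factor and does not change affectances.

The rounded $y_j$ has $O(\log\Lambda)=O(T)$ possible values. By (C2), $h_{k_j}(s_j)$ is determined by a string of $2b$ bits with at most $\nu\le2b$ ones. There are at most $(2eb/\nu)^\nu\le\chi^\nu$ such strings. Let $F$ be the set of all resulting multipliers. Since $(\log\chi)/\chi$ decreases for $\chi\ge3$,
\[
\nu\log\chi=O\Big(\frac{T\log\chi}\chi\Big)=O\Big(\frac{\log C}C\cdot\frac T\rho\Big)\le\frac14\log(KT)
\]
for large $C$. Hence $|F|=O(T(KT)^{1/4})=O(K^{7/8})$, which is at most $K$ for large $K_0$.
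\end{proof}

\begin{theorem}\label{T:upper}
Fix a fading metric. For all $\Delta\ge16$ and $K\ge1$ there is a $K$-menu $M$ such that every feasible set $S$ with $\Delta(S)\le\Delta$ can be efficiently partitioned into $O(\rho\log\rho)$ $M$-feasible sets. Hence $M$ has price $O(\rho\log\rho)$ for both {\scheduling} and {\wcapacity}.
\end{theorem}

\begin{proof}
If $K<\max(T^2,K_0)$, then $\rho=\Omega(T/\log T)$ and $\rho\log\rho=\Omega(T)$, so Fact~\ref{F:oblivious} suffices. Otherwise let $\chi=\lceil C\rho\log\rho\rceil$. Split $S$ into $O(1)$ $\varepsilon_0$-sparse sets by Lemma~\ref{L:sparse}(b), and split these by level modulo $D+3$. In each part, give every link in turn any available color. The coloring is good because sparsity passes to subsets, so Lemma~\ref{L:menu} applies. The construction has $O(H)$ steps, each operating explicitly on $2\chi$ functions with values at most $pH$, so it is efficient.

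For the price, split each slot of an optimal schedule, or keep the heaviest part of an optimal weighted solution.
\end{proof}

\section{Limitations of Power Menus}\label{S:lower}

We now show that Thm.~\ref{T:upper} is tight for every $K$. As in the lower bounds of~\cite{price}, the instance is a recursively built, weighted tree of links. Ours has subtrees next to both nodes of each link. When a link is scheduled, it forces the scheduled links on its sender side and on its receiver side to use different powers. So, on a random path down the tree, each scheduled link typically halves the number of usable powers. This alone would give $\Omega(\rho)$. To gain the factor $\log\rho$, we nest the construction so that a solution has little control over the scales at which its links are counted. A given set of powers can be split evenly at only a few scales, so most splits are then very uneven.

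\begin{theorem}\label{T:lower}
Let $\alpha>1$. For every $\Delta\ge16$ there is a feasible set $L$ of links on the line, with $\Delta(L)\le\Delta$ and positive weights $\omega$, such that the following holds for every $K\ge1$. If $S\subseteq L$ is feasible under an assignment that uses at most $K$ distinct powers for each length, then
\[
\omega(S)=O\Big(\frac{\omega(L)}{\rho\log\rho}\Big).
\]
In particular, any partition of $L$ into such sets has $\Omega(\rho\log\rho)$ parts.
\end{theorem}

\begin{proof}
The bound is trivial when $\rho$ is bounded. We may therefore assume that $\rho$, and hence $T$, exceeds a large constant.

\emph{The instance.} Let $n$ be an integer, let $\lambda=C_2n^4$ for a large constant $C_2\ge16$, and put $w_t=8^{n+t}$. Each link has a \emph{type} $(t,s)\in\{1,\dots,n\}^2$, and $t$ is its \emph{stage}. A link of type $(t,s)$ has \emph{height} $x=w_t+8^s$ and length $\lambda^x$. The \emph{successors} of $(t,s)$ are $(t,s-1)$, if $s>1$, and $(t-1,n)$, if $t>1$. Both have smaller height.

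The tree $L(t,s)$ has a root of type $(t,s)$, with sender at $0$ and receiver at $\lambda^x$. For each successor $(t',s')$, of height $x'$, it contains two copies of $L(t',s')$. One is attached to the sender and is translated by $\lambda^{x'+1/2}$. The other is attached to the receiver and is translated by $\lambda^x+\lambda^{x'+1/2}$. Let $L=L(n,n)$. Since $\log\log\Delta(L)=\Theta(n)$, we can choose $n=\Theta(T)$ with $\Delta(L)\le\Delta$.

By induction, $L(t,s)$ lies in $[0,2\lambda^x]$, and a copy of root height $x'$ attached to a node $e$ lies in $e+[\lambda^{x'+1/2},2\lambda^{x'+1/2}]$. This copy is at distance at least $\lambda^{x'+1/2}$ from both nodes of its parent, and from each sibling copy of root height at least $x'$. Hence $d(i,j)\ge\sqrt\lambda\min(l_i,l_j)$ for all $i\ne j$. By (\ref{E:annuli}) with $m=1$, each of the $n^2$ lengths contributes $O(\lambda^{-\alpha/2})$ to the sparsity sum of a link. So $L$ is $\varepsilon_0$-sparse for large $C_2$, and it is feasible by Lemma~\ref{L:sparse}(a).

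\emph{The weights.} Consider a random walk from the root. It enters each stage $t$ at a link of type $(t,n)$, and then draws $s\in\{1,\dots,n\}$ uniformly. It descends within the stage until it reaches type $(t,s)$, and \emph{marks} that link. It then moves to a child of type $(t-1,n)$, or stops if $t=1$. Each move chooses between the two children of the required type by an independent fair coin. Let $\omega(i)$ be the probability that $i$ is marked. Then $\omega(L)=n$, and $\omega(S)$ is the expected number of marked links in $S$.

\emph{Forced powers.} Fix $S$ and an assignment $P$ as in the statement. The \emph{exponent} of $i\in S$ is $e_i=\frac1\alpha\log_\lambda P(i)$. By the exponents of a subtree we mean those of its links in $S$. There are at most $Kn^2$ distinct exponents. Put $\kappa=2+\log(Kn^2)$.

Let $i\in S$ have height $x$, and let $j\in S$, of height $x_j$, lie in a copy of root height $x'$ attached to a node of $i$. Since $a_P(i,j)\le1$ and $a_P(j,i)\le1$,
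\[
x_j-\log_\lambda d_{ij}\le e_j-e_i\le\log_\lambda d_{ji}-x .
\]
The copy is within $\lambda^{x'+1}$ of the node it is attached to, and within $\lambda^{x+1}$ of the other node. Let $\xi=0$ if it is attached to the sender, and $\xi=1$ otherwise. In both cases we obtain
\begin{equation}\label{E:pin}
-(x'-x_j)-1\le e_j-e_i+\xi(x-x')\le1 .
\end{equation}

\begin{claim}\label{C:stage}
Conditioned on the link at which the walk enters a stage, the marked link of that stage is in $S$ with probability at most $\kappa/n$.
\end{claim}

\begin{proof}
Consider only the links of this stage $t$, which form a complete binary tree below the entry link. Let $k(i)$ be the number of distinct exponents in the subtree of $i$ in this binary tree. Let $N(i)$ be the expected number of links of $S$ on a uniformly random path from $i$ to a leaf. Clearly $N(i)=0$ if $k(i)=0$. We show by induction that $N(i)\le2+\log k(i)$ otherwise.

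This is immediate if $i$ is a leaf or $i\notin S$. So let $i\in S$ have type $(t,s)$ and children $i_0,i_1$. In (\ref{E:pin}) we have $x-x'=7\cdot8^{s-1}$ and $x'-x_j+2\le8^{s-1}$. The two subtrees therefore have disjoint sets of exponents, and $k(i_0)+k(i_1)\le k(i)$. If both terms are positive, concavity gives $N(i)\le1+2+\log(k(i)/2)$. Otherwise $N(i)\le1+(2+\log k(i))/2$. Both bounds are at most $2+\log k(i)$.

The marked link is distributed as a uniformly chosen one of the $n$ links on a random path from the entry link to a leaf. The claim follows.
\end{proof}

Next, let $i\in S$ be in stage $t>1$, and let $Z_0,Z_1$ be the sets of exponents of the full subtrees of its two children of type $(t-1,n)$. In (\ref{E:pin}) we now have $6w_{t-1}\le x-x'\le7w_{t-1}$ and $x'-x_j+2\le w_{t-1}$. So, if both sets are nonempty,
\begin{equation}\label{E:split}
\operatorname{dist}(Z_0,Z_1)\ge w_t/2\qquad\text{and}\qquad\operatorname{diam}(Z_0\cup Z_1)\le w_t .
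\end{equation}

Put $\delta=4\kappa/n$. As $n=\Theta(T)$ and $\kappa=\Theta(\log(KT))$, our assumption on $\rho$ gives $1/\delta=\Theta(\rho)$ and $\delta\le1/2$. Given $k\ge1$ and a set $Z$ of at most $k$ reals, call a stage $t$ \emph{balanced} if $Z$ has subsets $Z_0,Z_1$, each of size at least $\delta k$, that satisfy (\ref{E:split}).

\begin{claim}\label{C:balanced}
At most $1/\delta$ stages are balanced.
\end{claim}

\begin{proof}
Process the balanced stages in decreasing order. We maintain a family of subsets of $Z$, each of size at least $\delta k$, with mutual distances at least $w_t/2$ after stage $t$ has been processed. Just before we process $t$, the members are at least $4w_t$ apart. Hence at most one of them is closer than $w_t/2$ to the union of the two sets that witness that $t$ is balanced. Remove this member, if it exists, and add the two sets. The family grows each time, and it never has more than $1/\delta$ members, since they are disjoint.
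\end{proof}

\emph{The recursion.} For a link $v$ of a type $(t,n)$, consider the expected number of links of $S$ marked by the walk started at $v$. For real $k\ge0$, let $V(k)$ be the maximum of this quantity over all such $v$ whose subtree has at most $k$ distinct exponents, or $0$ if there is none. Then $V$ is finite and non-decreasing, $V(k)=0$ for $k<1$, and $\omega(S)\le V(Kn^2)$.

Let $k\ge1$, let $v$ attain $V(k)$, and let $Z$ be the set of exponents of its subtree. Consider the first marked link in $S$, if there is one. By Claims~\ref{C:stage} and~\ref{C:balanced}, the probability that it exists and lies in a balanced stage is at most $\kappa/(\delta n)=1/4$. If it lies in an unbalanced stage $t>1$, then by (\ref{E:split}) one of the two subtrees that the walk may enter next has fewer than $\delta k$ exponents. The walk enters this subtree with probability $1/2$.

So the probability that the walk leaves its first marked link in $S$ for a subtree with at least $\delta k$ exponents is at most $\frac14+\frac34\cdot\frac12=\frac58$. It follows that
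\[
V(k)\le1+\tfrac58V(k)+\tfrac38V(\delta k),\qquad\text{that is,}\qquad V(k)\le\tfrac83+V(\delta k).
\]
Iterating, and using $\log(1/\delta)\le\log n\le\kappa$, we conclude that
\[
\omega(S)\le\frac83\Big(1+\frac{\kappa}{\log(1/\delta)}\Big)\le\frac{16\kappa}{3\log(1/\delta)}=\frac43\cdot\frac{\delta}{\log(1/\delta)}\cdot\omega(L).
\]
Since $1/\delta=\Theta(\rho)$, the theorem follows.
\end{proof}

\begin{corollary}
In $\mathbb R^m$ with $1\le m<\alpha$, for all $\Delta\ge16$ and $K\ge1$, the price of $K$-menus is $\Theta(\rho\log\rho)$ for both {\scheduling} and {\wcapacity}.
\end{corollary}

\section{A Note on Approximation Algorithms}\label{S:alg}

By Thm.~\ref{T:upper}, any algorithm with free power control can be converted into one that uses a $K$-menu, at the cost of a factor $O(\rho\log\rho)$. Kesselheim's algorithm~\cite{kess} thus yields an $O(\rho\log\rho)$-approximation for {\capacity}. For the method of~\cite{graphs} the loss can be made additive, because our construction leaves each link a choice among half of the colors.

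\begin{theorem}\label{T:alg}
In a fading metric, for all $\Delta\ge16$ and $K\ge1$, there is a $K$-menu with which {\scheduling} and {\wcapacity}, on instances with length ratio at most $\Delta$, can be efficiently approximated within $O(\rho\log\rho+\log^*\Delta)$ of the optimum with free power control.
\end{theorem}

\begin{proof}
If $K<\max(T^2,K_0)$, use Fact~\ref{F:oblivious}. Otherwise, let $f(x)=\gamma(1+\log x)^{2/(\alpha-m)}$ for a large constant $\gamma$. Say that links $i<j$ \emph{conflict} if $d(i,j)\le l_jf(l_i/l_j)$. We use two results of~\cite{graphs}. First, a minimum partition into $1$-independent sets and a maximum weight $1$-independent set can be approximated within constant factors (Sec.~4.2 there). Second, in a $1$-independent set each link conflicts with $O(\log^*\Delta)$ earlier links (the proof of Thm.~1 there).

A conflict-free set is $\varepsilon_0$-sparse. Indeed, fix $i$ and consider the links $j>i$ with $l_j\in(\ell/2,\ell]$, where $\ell=2^{-t}l_i$. By (\ref{E:annuli}) with $r=\ell/2$ and $R=f(2^t)\ell/2$, they contribute $O(\gamma^{m-\alpha}(1+t)^{-2})$ to the sparsity sum. The total over $t\ge0$ is at most $\varepsilon_0$ for large $\gamma$.

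Given a $1$-independent set, run the construction of Sec.~\ref{S:upper} with a sufficiently large $\chi=O(\rho\log\rho+\log^*\Delta)$. Each link has at least $\chi/2$ available colors, so it can take one that no earlier conflicting link uses. This coloring is good. By Lemma~\ref{L:menu}, the set splits into $O(\chi)$ $M$-feasible sets.

By Lemma~\ref{L:sparse}(b), every feasible set is a union of $O(1)$ $1$-independent sets. The first quoted result therefore gives a partition of the input into $O(\mathrm{OPT})$ $1$-independent sets for {\scheduling}, and a $1$-independent set of weight $\Omega(\mathrm{OPT})$ for {\wcapacity}. Split these sets as above, and in the second case keep the heaviest part.
\end{proof}

The weights are essential to our proof of Thm.~\ref{T:lower}. We leave open whether smaller menus suffice for the unweighted {\capacity} problem.

\end{document}
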